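\documentclass[12pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{Def}{Definition}[section]
\newtheorem{Ass}{Assumption}[section]
\newtheorem{Ex}{Example}[section]
\newtheorem{Rem}{Remark}[section]

\newcommand{\HH}{\mathbb H}
\newcommand{\UU}{\mathbb U}
\newcommand{\cT}{\mathcal T}
\newcommand{\cP}{\mathcal P}
\newcommand{\cR}{\mathcal R}
\newcommand{\cK}{\mathcal K}
\newcommand{\cN}{\mathcal N}
\newcommand{\cM}{\mathcal M}
\newcommand{\cC}{\mathcal C}
\newcommand{\cI}{\mathcal I}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\step}[1]{\medskip\noindent\textbf{#1}}

\begin{document}

\title[Optimal Growth for Fractional Hemivariational Inequalities]{An Optimal Growth Condition for the Approximate Controllability of Fractional Order Hemivariational Inequalities}
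\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Hemivariational inequality; approximate controllability; Riemann--Liouville derivative; nonlocal condition; Osgood condition}
\subjclass[2020]{93B05, 34A08, 34G25, 49J40}

\begin{abstract}
This paper concerns a controlled hemivariational inequality in a Hilbert space, with a Riemann--Liouville derivative of order $\alpha$ and a multipoint initial condition. Such a problem is known to inherit approximate controllability from its linear part when the Clarke subdifferential $\partial F$ is uniformly bounded and the nonlocal coefficients are small. First, we construct mild solutions with no restriction on these coefficients. Next, we allow $\|\partial F(t,x)\|\le p(t)+\psi(\|x\|)$ with $\psi$ sublinear. For $\frac13<\alpha<1$, we prove that approximate controllability is inherited by all such problems if and only if
\[
\int_1^\infty\frac{\mathrm dr}{r\,\psi(r)^{\alpha/(1-\alpha)}}=\infty .
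\]
For self-adjoint generators and $\frac23<\alpha\le1$, the same equivalence holds with the exponent $\alpha/(2-\alpha)$. The controls are smooth and reach any prescribed finite-dimensional projection of the target exactly. Finally, we apply the results to a fractional heat equation with a scalar control and an unbounded nonmonotone source.
\end{abstract}
\maketitle

\section{\textbf{Introduction}}

Hemivariational inequalities go back to Panagiotopoulos \cite{Pan}. They describe systems whose energy is only locally Lipschitz, so that the constitutive law may be multivalued and nonmonotone. If the medium has memory, the time derivative is replaced by a fractional one \cite{KST}. If the initial state is tied to later measurements, the initial condition becomes nonlocal \cite{Deng}. A basic control question for these models is whether approximate controllability of the linear part survives the addition of the nonlinear term.

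The usual answer comes from the resolvent method (see Mahmudov \cite{Mah03}) and requires a bound on the nonlinear term that is uniform in the state. Gupta and Dabas \cite[Theorem 4.1]{GD} obtained such a result for Riemann--Liouville hemivariational inequalities of order $\alpha>\frac12$ with small nonlocal coefficients. Kumbhakar, Deeksha and Pandey \cite{KDP} treated Caputo problems in super-reflexive spaces, under a bound that depends on time only.

Unbounded terms have been handled with the help of extra structure. Naito \cite{Nai} imposed a range condition on the control operator. Jindal, Arora and Mohan \cite{JAM} allowed sublinear growth in integro-differential hemivariational inequalities under a supplementary hypothesis, called (R) there. Fabre, Puel and Zuazua \cite{FPZ} used unique continuation for the classical heat equation with a distributed control. Closest in spirit to the present work is the paper of Khapalov \cite{Kha}, who allowed certain powers of the logarithm in the classical one-dimensional heat equation with lumped controls. Our aim is to find the exact growth that is tolerated when nothing of this kind is assumed.

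Let $\HH$ and $\UU$ be real Hilbert spaces, with $\HH$ separable, and let $J=[0,b]$ and $0<\alpha\le1$. We consider
\begin{equation}\label{P}
\begin{cases}
\langle-{}^R\mathrm D^\alpha_{0,t}x(t)+Ax(t)+Bu(t),v\rangle+F^0(t,x(t);v)\ge0,& t\in J,\ v\in\HH,\\[2pt]
I^{1-\alpha}x(t)|_{t=0}=x^0+\sum_{k=1}^mc_kx(t_k).
\end{cases}
\end{equation}
Here $A$ generates a $C_0$-semigroup $\cT(t)$ on $\HH$, the operator $B:\UU\to\HH$ is linear and bounded, and $F^0$ is the Clarke derivative of $F(t,\cdot)$. Moreover $x^0\in\HH$, $m\ge0$, $0=t_0<t_1<\dots<t_m<b$, and the $c_k$ are nonzero real numbers. The problem of \cite{GD} has $x^0=0$.

We improve \cite[Theorem 4.1]{GD} as follows.
\begin{enumerate}
\item The uniform bound on $\partial F$ is replaced by an integral condition of Osgood type (Theorem \ref{main}). For $\frac13<\alpha<1$ it admits the growth $(\log\|x\|)^{(1-\alpha)/\alpha}$, with no new hypothesis on $A$ or $B$. For self-adjoint $A$ and $\alpha>\frac23$ it admits $(\log\|x\|)^{(2-\alpha)/\alpha}$.
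\item In both cases the integral condition is necessary as well as sufficient for the class of problems considered (Theorem \ref{sharp} and Corollary \ref{iff}).
\item The coefficients $c_k$ need not be small, and resonance is allowed. Every order $0<\alpha<1$ is covered. The control is smooth, and a finite-dimensional projection of the target is reached exactly, in the sense of \cite{Zua,Mah18}.
\end{enumerate}

Several ideas in the proofs have earlier sources. Steering on a short final interval is used in \cite{Kha,BG,HP}. We seek fixed points among selections rather than trajectories, as in \cite{KDP}. The transform in Lemma \ref{transform} is suggested by space-time duality for fractional diffusion \cite{BMN}, and the multiplier in Lemma \ref{steer} by the products of Denjoy--Carleman theory \cite[Section 1.3]{Hor}. The iteration in Theorem \ref{sharp} is modelled on Domar's argument for subharmonic functions \cite{Dom}.

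\section{\textbf{Preliminaries}}

We first fix the notation and the concept of solution. The symbol $*$ denotes convolution on $(0,t)$. For $s>0$ put
\[
I^sv(t)=\frac1{\Gamma(s)}\int_0^t(t-r)^{s-1}v(r)\dd r,\qquad {}^R\mathrm D^\alpha_{0,t}=\frac{\mathrm d}{\mathrm dt}I^{1-\alpha},\qquad E_{\alpha,\alpha}(z)=\sum_{j\ge0}\frac{z^j}{\Gamma(\alpha j+\alpha)},
\]
and let $I^0$ be the identity. The space $C_{1-\alpha}(J,\HH)$ consists of the functions $x$ on $(0,b]$ for which $t^{1-\alpha}x(t)$ extends continuously to $J$. We fix $q\in(1/\alpha,\infty)$ and take controls in $L^q(J,\UU)$. For $\alpha>\frac12$ one may choose $q=2$. Spaces and operators are complexified when needed, and powers are principal branches.

\begin{Def}[\cite{Cla}]
For a locally Lipschitz function $h:\HH\to\mathbb R$, set
\[
h^0(x;v)=\limsup_{y\to x,\ \lambda\downarrow0}\frac{h(y+\lambda v)-h(y)}\lambda,\qquad
\partial h(x)=\{f:\langle f,v\rangle\le h^0(x;v)\ \ \forall v\in\HH\}.
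\]
\end{Def}

The set $\partial h(x)$ is nonempty, convex and weakly compact. Its support function is $h^0(x;\cdot)$, and $h^0$ is upper semicontinuous \cite[Propositions 2.1.1 and 2.1.2]{Cla}. Thus the inequality in \eqref{P} is the inclusion
\[
{}^R\mathrm D^\alpha_{0,t}x(t)\in Ax(t)+Bu(t)+\partial F(t,x(t)).
\]

For $\alpha<1$, let $\xi_\alpha$ be the Wright probability density on $(0,\infty)$. It satisfies $\alpha\int_0^\infty\theta\xi_\alpha(\theta)e^{z\theta}\dd\theta=E_{\alpha,\alpha}(z)$, so $E_{\alpha,\alpha}$ is positive and increasing on $\mathbb R$. Put
\[
\cT_\alpha(t)=\alpha\int_0^\infty\theta\xi_\alpha(\theta)\cT(t^\alpha\theta)\dd\theta\quad(\alpha<1),\qquad \cT_1=\cT,\qquad \cP(t)=t^{\alpha-1}\cT_\alpha(t).
\]
We use the following standard facts \cite{Baj,ZJ,LL}. The family $\cT_\alpha$ is strongly continuous and exponentially bounded on $[0,\infty)$, and
\begin{equation}\label{Pbound}
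\|\cP(t)\|\le\frac{Mt^{\alpha-1}}{\Gamma(\alpha)}\quad(0<t\le b),\qquad
\int_0^\infty e^{-\lambda t}\cP(t)\dd t=(\lambda^\alpha-A)^{-1}\quad(\lambda\text{ large}).
\end{equation}
For a contraction semigroup, $M=1$.

\begin{Def}
A function $x\in C_{1-\alpha}(J,\HH)$ is a \emph{mild solution} of \eqref{P} with control $u$ if there is $f\in L^1(J,\HH)$ such that $f(t)\in\partial F(t,x(t))$ a.e.\ and
\[
x(t)=\cP(t)\Big(x^0+\sum_{k=1}^mc_kx(t_k)\Big)+\big(\cP*(Bu+f)\big)(t),\qquad 0<t\le b.
\]
Problem \eqref{P} is \emph{approximately controllable} if the values $x(b)$, taken over all controls and all mild solutions, are dense in $\HH$.
\end{Def}

Set
\[
\cK=\sum_{k=1}^mc_k\cP(t_k),\qquad \cN w=\sum_{k=1}^mc_k(\cP*w)(t_k).
\]
The function $x=\cP(\cdot)x_0+\cP*(Bu+f)$ satisfies the nonlocal condition exactly when
\begin{equation}\label{nonlocal}
(I-\cK)x_0=x^0+\cN(Bu+f).
\end{equation}
The smallness assumption in \cite{GD} gives $\|\cK\|<1$, and our definition then agrees with the one used there.

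\begin{lem}\label{cont}
If $f$ is measurable and $\|f(t)\|\le p(t)+rt^{\alpha-1}$ with $p\in L^q(J)$, then $\cP*f\in C_{1-\alpha}(J,\HH)$.
\end{lem}
\begin{proof}
H\"older's inequality gives $\|\cP*f(t)\|\le C(t^{\alpha-1/q}+t^{2\alpha-1})$, so $t^{1-\alpha}\cP*f(t)\to0$ as $t\to0$. For $\delta>0$, the function $\cP*(f1_{(0,\delta)})$ is continuous on $(\delta,b]$ by dominated convergence. The rest of $f$ lies in $L^q$, and convolution with $\cP$ maps $L^q(J,\HH)$ into $C(J,\HH)$, by H\"older's inequality and the density of continuous functions.
\end{proof}

\section{\textbf{Existence of Mild Solution}}

If $I-\cK$ is not invertible, the control has to help in solving \eqref{nonlocal}. We therefore begin with the linear system, that is, \eqref{P} with $F=0$.

\begin{Ass}\label{assL}\leavevmode
\begin{enumerate}
\item[(L1)] The span of $\{\cT(t)Bv:t\ge0,\ v\in\UU\}$ is dense in $\HH$.
\item[(L2)] For some $a\in(\frac13,1)$ and $\omega\ge1$, the operator $\cR(z)=(z^{\alpha/a}-A)^{-1}$ exists and is uniformly bounded on $\Sigma=\{\re z\ge\omega\}$.
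\end{enumerate}
\end{Ass}

The next lemma shows that these conditions add nothing to the hypotheses of \cite{GD}.

\begin{lem}\label{auto}\leavevmode
\begin{enumerate}
\item[(i)] Suppose that $\cK$ is compact, $I-\cK$ is invertible, and the linear system is approximately controllable. Then {\rm(L1)} holds.
\item[(ii)] Condition {\rm(L2)} holds for every $a\in(\frac13,1)$ with $a\ge\alpha$. If $A$ is self-adjoint, it holds for every $a\in(\frac13,1)$ with $a\ge\alpha/2$.
\end{enumerate}
\end{lem}
\begin{proof}
(i) The closed span $\HH_0$ in (L1) is invariant under $\cP(t)$ and $\cK$. By the Fredholm alternative in $\HH_0$, it is also invariant under $(I-\cK)^{-1}$. By \eqref{nonlocal}, all reachable states lie in one translate of $\HH_0$. Hence $\HH_0=\HH$.

(ii) For $0<s\le1$ and $\re z>0$, the concavity of $\log\cos$ gives $\re z^s\ge(\re z)^s$. The first assertion now follows from the Hille--Yosida estimate, with $\omega$ large. If $A$ is self-adjoint, its spectrum lies in $(-\infty,\omega_0]$ for some $\omega_0\ge0$. For $w=z^{\alpha/(2a)}$, $\mu\le\omega_0$ and $\omega$ large, we have
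$|w^2-\mu|=|w-\sqrt\mu|\,|w+\sqrt\mu|\ge(\re w-\sqrt{\omega_0})^2\ge1$.
\end{proof}

In the next three lemmas, Assumption \ref{assL} is in force. Put $\beta=1/a\in(1,3)$, and orient the line $\partial\Sigma$ upwards. Since $\cos(\beta\pi/2)<0$, there are $\kappa_0,\kappa_1>0$ such that
\begin{equation}\label{line}
\re z^\beta\le\kappa_1-\kappa_0|z|^\beta,\qquad z\in\partial\Sigma.
\end{equation}
Call a vector-valued function $W$ \emph{admissible} if it is continuous on $\Sigma$, holomorphic in the interior, and $|z|^k\|W(z)\|$ is bounded on $\Sigma$ for every $k\ge0$. For such $W$ define
\[
\cI[W](t)=\frac1{2\pi i}\int_{\partial\Sigma}e^{tz^\beta}W(z)\dd z,\qquad t\ge0.
\]
This function is real if $W(\bar z)=\overline{W(z)}$.

\begin{lem}\label{transform}
Let $W$ be admissible and $\UU$-valued. Then $\cI[W]$ is smooth on $[0,\infty)$, it vanishes at $0$ together with all its derivatives, and $\cP*B\cI[W]=\cI[\cR BW]$.
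\end{lem}
\begin{proof}
By \eqref{line}, we may differentiate under the integral, and $\|\cI[W](t)\|\le Ce^{\kappa_1t}$. The $k$-th derivative at $0$ is $\frac1{2\pi i}\int_{\partial\Sigma}z^{k\beta}W(z)\dd z$. Closing the contour to the right shows that it is zero.

Let $\lambda$ be real and large. Since $|\beta\arg z|<2\pi$ on $\Sigma$, the only zero of $\lambda-z^\beta$ in $\Sigma$ is $z=\lambda^a$. Fubini's theorem and the residue theorem give
\[
\int_0^\infty e^{-\lambda t}\cI[W](t)\dd t=\frac1{2\pi i}\int_{\partial\Sigma}\frac{W(z)}{\lambda-z^\beta}\dd z=a\lambda^{a-1}W(\lambda^a).
\]
The same formula applies to $\cR BW$, which is admissible by (L2). As $\cR(\lambda^a)=(\lambda^\alpha-A)^{-1}$, both sides of the asserted identity have the same Laplace transform.
\end{proof}

For $h\in C_c^\infty((0,\infty),\UU)$ put
\[
V_h(z)=\int_0^\infty e^{z\tau}h(\tau)\dd\tau,\qquad \Lambda h=\frac1{2\pi i}\int_{\partial\Sigma}\cR(z)BV_h(z)\dd z\in\HH.
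\]
The second integral converges absolutely. Indeed, if $h$ is supported in $(0,L)$, integration by parts gives
\begin{equation}\label{Vh}
|z|^k\|V_h(z)\|\le C_ke^{L\re z},\qquad z\in\Sigma,\ k\ge0.
\end{equation}

\begin{lem}\label{dense}
The range of $\Lambda$ is dense in $\HH$.
\end{lem}
\begin{proof}
Let $\varphi$ be orthogonal to the range, and let $v\in\UU$. Set
\[
g(z)=\langle\cR(z)Bv,\varphi\rangle,\qquad G(\tau)=\frac1{2\pi i}\int_{\partial\Sigma}e^{z\tau}g(z)z^{-2}\dd z.
\]
The function $G$ is continuous. Closing the contour to the right shows that $G(0)=0$ and that its Laplace transform is $g(\lambda)/\lambda^2$ for $\lambda>\omega$. For real $\zeta\in C_c^\infty(0,\infty)$ we have $\int\zeta''G=\langle\Lambda(\zeta v),\varphi\rangle=0$. Hence $G(\tau)=c\tau$ for $\tau\ge0$, and $g(\lambda)=c$. Letting $\lambda\to\infty$ gives $c=0$.

Thus $\langle(\mu-A)^{-1}Bv,\varphi\rangle=0$ for all large $\mu$, and so $\langle\cT(t)Bv,\varphi\rangle=0$ for all $t$. By (L1), $\varphi=0$.
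\end{proof}

The following lemma is the main tool. It provides trajectories that are large only during an initial layer, whose profile we can prescribe.

\begin{lem}\label{steer}
For $y\in\HH$ and $\eta>0$ there are $L,C_y>0$ and $\sigma_0\in(0,1]$ with the following property. Let $n\ge1$, let $\ell_1,\dots,\ell_n>0$ satisfy $\sum_j\ell_j\ge L$, and put
\[
\tau_k=\frac8{\kappa_0}\sum_{j=k+1}^n\ell_j^\beta,\qquad 0\le k\le n.
\]
Then there is $v\in C^\infty([0,\infty),\UU)$, vanishing to infinite order at $0$, such that $w=\cP*Bv$ satisfies
\begin{align}
\|w(t)\|&\le C_y7^k&&\text{if }\tau_k\le t\le1,\quad 0\le k\le n,\label{layer}\\
\|w(\sigma)-y\|&\le\eta&&\text{if }\tau_0\le\sigma\le\sigma_0.\label{hit}
\end{align}
In particular, for each $\delta>0$ the subspace $\{(\cP*Bu)(\delta):u\in C_c^\infty((0,\delta),\UU)\}$ is dense in $\HH$.
\end{lem}
\begin{proof}
Choose $h$ with $\|\Lambda h-y\|\le\eta/2$, and choose $L$ with $\operatorname{supp}h\subset(0,L)$. Define
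\[
\phi(\zeta)=1-(1-e^{-\zeta})^3=3e^{-\zeta}-3e^{-2\zeta}+e^{-3\zeta},\qquad Y(z)=\prod_{j=1}^n\phi(\ell_jz).
\]
For $\re\zeta\ge0$ we have
\[
|\phi(\zeta)|\le7e^{-\re\zeta},\qquad |\phi(\zeta)-1|\le\min(2,|\zeta|)^3\le8|\zeta|^\beta.
\]
The first bound gives $|Y(z)|\le7^ne^{-L\re z}$, so $YV_h$ is admissible by \eqref{Vh}. Using the first bound for $j\le k$ and the second for $j>k$, and then the second for all $j$, we get
\begin{equation}\label{Y}
|Y(z)|\le7^ke^{\kappa_0\tau_k|z|^\beta},\qquad |Y(z)-1|\le e^{\kappa_0\tau_0|z|^\beta}-1.
\end{equation}

Let $v=\cI[YV_h]$. By Lemma \ref{transform},
\[
w(t)=\frac1{2\pi i}\int_{\partial\Sigma}e^{tz^\beta}Y(z)\cR(z)BV_h(z)\dd z.
\]
Now \eqref{line} and \eqref{Y} give \eqref{layer}, with $C_y=1+e^{\kappa_1}\int_{\partial\Sigma}\|\cR BV_h\|\,|\mathrm dz|$. For $\tau_0\le\sigma\le1$ and $z\in\partial\Sigma$ they also give
\[
|e^{\sigma z^\beta}Y(z)-1|\le|e^{\sigma z^\beta}-1|+e^{\kappa_1}\big(1-e^{-\kappa_0\sigma|z|^\beta}\big).
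\]
The right side is bounded, does not involve the $\ell_j$, and tends pointwise to $0$ as $\sigma\to0$. By dominated convergence, there is $\sigma_0$, independent of $n$ and the $\ell_j$, such that $\|w(\sigma)-\Lambda h\|\le\eta/2$ for $\tau_0\le\sigma\le\sigma_0$. This proves \eqref{hit}.

For the last assertion, take $\sigma=\min(\sigma_0,\delta)$ and $\ell_j=L/n$. Since $\beta>1$, we have $\tau_0\le\sigma$ for large $n$. Translate $v$ to $[\delta-\sigma,\delta]$, extend it by zero, and approximate it in $L^q$ by test functions.
\end{proof}

We now turn to the nonlinear problem.

\begin{Ass}\leavevmode
\begin{enumerate}
\item[(H1)] $\cT_\alpha(t)$ is compact for every $t>0$.
\item[(H2)] $F(\cdot,x)$ is measurable for every $x\in\HH$.
\item[(H3)] $F(t,\cdot)$ is locally Lipschitz for a.e.\ $t\in J$.
\item[(H4)] There are $0\le p\in L^q(J)$ and a nondecreasing $\psi:[0,\infty)\to(0,\infty)$, with $\psi(r)/r\to0$ as $r\to\infty$, such that
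\[
\|f\|\le p(t)+\psi(\|x\|)\qquad\text{for a.e.\ $t$, all $x\in\HH$ and all $f\in\partial F(t,x)$}.
\]
\end{enumerate}
\end{Ass}

\begin{lem}\label{fix}
Assume {\rm(H1)--(H4)}. Let $0\le t_*<b$, and let $0\le g\in L^1(t_*,b)$ satisfy $\int_{t_*}^t(t-s)^{\alpha-1}g(s)\dd s<\infty$ for every $t\in(t_*,b]$. Give
\[
\cC_g=\{f\in L^1((t_*,b),\HH):\|f(t)\|\le g(t)\text{ a.e.}\}
\]
the weak topology.
\begin{enumerate}
\item[(i)] For each $t$, the map $f\mapsto\int_{t_*}^t\cP(t-s)f(s)\dd s$ is continuous from $\cC_g$ to $\HH$ with the norm topology.
\item[(ii)] Let $D$ be a nonempty compact convex subset of a finite-dimensional space, and let $\Xi:\cC_g\times D\to D$ be continuous. Let $x_{f,\xi}\in C((t_*,b],\HH)$ be such that $(f,\xi)\mapsto x_{f,\xi}(t)$ is continuous for each $t$, and $p+\psi(\|x_{f,\xi}\|)\le g$ a.e. Then some $(f,\xi)\in\cC_g\times D$ satisfies $\xi=\Xi(f,\xi)$ and $f(t)\in\partial F(t,x_{f,\xi}(t))$ a.e.
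\end{enumerate}
\end{lem}
\begin{proof}
(i) Let $\Pi_n$ be finite-rank orthogonal projections that converge strongly to $I$. By (H1), $\|(I-\Pi_n)\cP(s)\|\to0$ for each $s>0$. By dominated convergence, our map is the uniform limit on $\cC_g$ of the maps $f\mapsto\Pi_n\int_{t_*}^{t-1/n}\cP(t-s)f(s)\dd s$. These are bounded finite-rank operators on $L^1$, so they are continuous on $\cC_g$.

(ii) The convex set $\cC_g$ is compact, because bounded uniformly integrable subsets of $L^1$ with values in a reflexive space are relatively weakly compact \cite[Section IV.2]{DU}. It is metrizable, because $L^1$ is separable. Let $S(f,\xi)\subset\cC_g$ be the convex set of measurable selections of $\partial F(\cdot,x_{f,\xi}(\cdot))$. Under (H2) and (H3), $\partial F$ is jointly measurable \cite[Proposition 3.44]{MOS}. Hence $S(f,\xi)$ is nonempty by the measurable selection theorem.

Suppose that $(f_n,\xi_n)\to(f,\xi)$ and that $f_n'\in S(f_n,\xi_n)$ converges weakly to $f'$. For $v\in\HH$ and a measurable set $Z$, Fatou's lemma and the upper semicontinuity of $F^0$ give
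\[
\int_Z\langle f',v\rangle\dd t\le\limsup_n\int_ZF^0(t,x_{f_n,\xi_n}(t);v)\dd t\le\int_ZF^0(t,x_{f,\xi}(t);v)\dd t.
\]
Here the integrands are dominated by $g\|v\|$. Letting $v$ run through a countable dense set, we find $f'\in S(f,\xi)$.

So $(f,\xi)\mapsto S(f,\xi)\times\{\Xi(f,\xi)\}$ has a closed graph and nonempty convex values in the compact convex set $\cC_g\times D$. The Kakutani--Fan--Glicksberg theorem \cite{Gli} gives a fixed point.
\end{proof}

\begin{theorem}\label{exist}
Assume {\rm(L1)}, {\rm(L2)} and {\rm(H1)--(H4)}, and let $u_0\in L^q(J,\UU)$. There is a smooth $\bar u$, compactly supported in $(0,t_m)$, such that \eqref{P} has a mild solution with the control $u_0+\bar u$. If $I-\cK$ is invertible, one can take $\bar u=0$, and {\rm(L1)} and {\rm(L2)} are not needed.
\end{theorem}
\begin{proof}
We proceed in two steps.

\step{Step 1: The nonlocal condition.} We find a finite-dimensional space $\mathcal U_0\subset C_c^\infty((0,t_m),\UU)$ and bounded linear maps $Q_1:\HH\to\HH$ and $Q_2:\HH\to\mathcal U_0$ such that
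\begin{equation}\label{right}
(I-\cK)Q_1y-\cN BQ_2y=y,\qquad y\in\HH.
\end{equation}
If $I-\cK$ is invertible, take $Q_1=(I-\cK)^{-1}$ and $Q_2=0$. Otherwise $m\ge1$, and by (H1) the range of $I-\cK$ is closed and has finite codimension. For $u\in C_c^\infty((t_{m-1},t_m),\UU)$ we have $\cN Bu=c_m(\cP*Bu)(t_m)$. By Lemma \ref{steer}, these vectors form a dense subspace. So finitely many of them span a complement of the range of $I-\cK$.

Let $\mathcal U_0$ be the span of the corresponding controls. Then $(x_0,u)\mapsto(I-\cK)x_0-\cN Bu$ maps the Hilbert space $\HH\times\mathcal U_0$ onto $\HH$. It therefore has a bounded right inverse, which gives \eqref{right}.

\step{Step 2: The fixed point.} Let $t_*=0$ and $g(t)=p(t)+rt^{\alpha-1}$. For $f\in\cC_g$ put
\[
y_f=x^0+\cN(Bu_0+f),\qquad x_f=\cP(\cdot)Q_1y_f+\cP*\big(B(u_0+Q_2y_f)+f\big).
\]
By Lemma \ref{cont}, $x_f\in C_{1-\alpha}(J,\HH)$. By Lemma \ref{fix}(i), $f\mapsto x_f(t)$ is continuous. Since $I^\alpha g(t)\le C(1+r)t^{\alpha-1}$, we have $\|x_f(t)\|\le C_1(1+r)t^{\alpha-1}$, with $C_1$ independent of $r$.

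By (H4), $\psi(s)\le C_2+s/(2C_1)$ for some $C_2$. Hence, for large $r$,
\[
\psi(\|x_f(t)\|)\le\Big(C_2b^{1-\alpha}+\frac{1+r}2\Big)t^{\alpha-1}\le rt^{\alpha-1}.
\]
Lemma \ref{fix}(ii) with $D=\{0\}$ gives $f$ such that $f(t)\in\partial F(t,x_f(t))$ a.e. By \eqref{right}, equation \eqref{nonlocal} holds with $x_0=Q_1y_f$ and $u=u_0+Q_2y_f$. Thus $x_f$ is a mild solution.
\end{proof}

\section{\textbf{Approximate Controllability Results}}

We write $\nu=a/(1-a)$ throughout this section. The following condition takes the place of the uniform bound on $\partial F$.

\begin{Ass}\leavevmode
\begin{enumerate}
\item[(H5)] With $a$ as in (L2) and $\psi$ as in (H4), $\displaystyle\int_1^\infty\frac{\mathrm dr}{r\,\psi(r)^\nu}=\infty$.
\end{enumerate}
\end{Ass}

\begin{theorem}\label{main}
Assume {\rm(L1)}, {\rm(L2)} and {\rm(H1)--(H5)}. Let $x_1\in\HH$ and $\varepsilon>0$, and let $\Pi$ be an orthogonal projection of finite rank. Then there are a control $u\in C^\infty(J,\UU)$ and a corresponding mild solution $x$ of \eqref{P} such that
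\[
\|x(b)-x_1\|<\varepsilon,\qquad \Pi x(b)=\Pi x_1.
\]
In particular, \eqref{P} is approximately controllable.
\end{theorem}
\begin{proof}
We may assume $\varepsilon\le1$. The proof has four steps.

\step{Step 1: A reference solution.} Apply Theorem \ref{exist} with $u_0=0$. Let $\bar u$, $\bar x$ and $\bar f$ be the resulting control, solution and selection. For $0<\sigma\le(b-t_m)/2$, put $t_*=b-\sigma$ and
\[
\bar x_\sigma(t)=\bar x(t)-\int_{t_*}^t\cP(t-s)\bar f(s)\dd s,\qquad t_*\le t\le b.
\]
Away from $t=0$, the function $\bar x$ is bounded and $\bar f$ belongs to $L^q$. Hence $\|\bar x_\sigma(t)\|\le R$ with $R$ independent of $\sigma$, and $\bar x_\sigma(b)\to\bar x(b)$ as $\sigma\to0$.

Let $y_0=x_1-\bar x(b)$, and let $y_1,\dots,y_d$ be an orthonormal basis of $\Pi\HH$.

\step{Step 2: Choice of the initial layer.} Let $\eta>0$. We claim that for every sufficiently small $\sigma$ there are smooth controls $v_0,\dots,v_d$, vanishing to infinite order at $0$, such that $w_i=\cP*Bv_i$ and $X=\sum_{i=0}^d\|w_i\|$ satisfy
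\begin{equation}\label{key}
\sum_{i=0}^d\|w_i(\sigma)-y_i\|\le\eta,\qquad \int_0^\sigma(\sigma-s)^{\alpha-1}\psi\big(2R+2X(s)\big)\dd s\le\eta.
\end{equation}

Apply Lemma \ref{steer} to each $y_i$ with tolerance $\eta/(d+1)$, and take the largest $L$ and the smallest $\sigma_0$. Put $C_0=2R+2\sum_iC_{y_i}$ and
\[
\psi_k=\psi(C_07^k),\qquad s_n=\sum_{k=1}^n\psi_k^{-\nu},\qquad \ell_k=\frac{L\psi_k^{-\nu}}{s_n}\quad(1\le k\le n).
\]
The integral in (H5) over $[C_07^k,C_07^{k+1}]$ is at most $\psi_k^{-\nu}\log7$. Therefore $s_n\to\infty$. We have $\sum_k\ell_k=L$ and $1-\nu\beta=-\nu$, so
\[
\psi_0\tau_0\le\sum_{k=1}^n(\tau_{k-1}-\tau_k)\psi_k=\frac8{\kappa_0}\sum_{k=1}^n\ell_k^\beta\psi_k=\frac{8L^\beta}{\kappa_0}s_n^{1-\beta}\longrightarrow0\qquad(n\to\infty).
\]

Fix $\sigma\le\sigma_0$ with $\psi_0\sigma^\alpha/\alpha\le\eta/2$. For large $n$ we have $\tau_0\le\sigma/2$, and \eqref{hit} gives the first part of \eqref{key}. By \eqref{layer}, $\psi(2R+2X)\le\psi_k$ on $[\tau_k,\sigma]$. Since $\tau_n=0$, the integral in \eqref{key} is at most
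\[
\frac{\psi_0\sigma^\alpha}\alpha+\Big(\frac\sigma2\Big)^{\alpha-1}\sum_{k=1}^n(\tau_{k-1}-\tau_k)\psi_k.
\]
This is at most $\eta$ for large $n$, which proves the claim.

\step{Step 3: An invariant set of selections.} Choose $\kappa$ with $\psi(r)\le\kappa(1+r)$. Let $I_*^s$ be the fractional integral with lower limit $t_*$. On $(t_*,b)$ define
\[
g_0(t)=p(t)+\kappa+\psi\big(2R+2X(t-t_*)\big),\qquad g=\sum_{j\ge0}(2\kappa M)^jI_*^{j\alpha}g_0.
\]
The series converges in $L^q$, and $g=g_0+2\kappa MI_*^\alpha g$. By \eqref{key},
\begin{equation}\label{gsmall}
I_*^\alpha g(b)\le E_{\alpha,\alpha}(2\kappa Mb^\alpha)\Big(\eta+\int_{b-\sigma}^b(b-s)^{\alpha-1}(p(s)+\kappa)\dd s\Big).
\end{equation}

Let $D$ be the closed unit ball of $\Pi\HH$. For $f\in\cC_g$ and $\xi=\sum_{i=1}^d\xi_iy_i\in D$, set
\[
x_{f,\xi}(t)=\bar x_\sigma(t)+w_0(t-t_*)+\sum_{i=1}^d\xi_iw_i(t-t_*)+\int_{t_*}^t\cP(t-s)f(s)\dd s.
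\]
Then $\|x_{f,\xi}(t)\|\le R+X(t-t_*)+MI_*^\alpha g(t)$. Since $\psi(r+s)\le\psi(2r)+\kappa(1+2s)$, we obtain
\[
p+\psi(\|x_{f,\xi}\|)\le g_0+2\kappa MI_*^\alpha g=g.
\]

\step{Step 4: The terminal state.} Put $\varrho(f,\xi)=x_{f,\xi}(b)-x_1-\xi$. By \eqref{key},
\[
\|\varrho(f,\xi)\|\le\|\bar x_\sigma(b)-\bar x(b)\|+\eta+MI_*^\alpha g(b).
\]
In view of \eqref{gsmall}, we can choose first $\eta$ and then $\sigma$ so that $\|\varrho\|<\varepsilon$ on $\cC_g\times D$. Then $\Xi=-\Pi\varrho$ maps $\cC_g\times D$ into $D$, and it is continuous by Lemma \ref{fix}(i). Lemma \ref{fix}(ii) gives $(f,\xi)$ with $f(t)\in\partial F(t,x_{f,\xi}(t))$ a.e.\ and
\[
x_{f,\xi}(b)-x_1=(I-\Pi)\varrho(f,\xi).
\]

On $(0,t_*]$ let $x=\bar x$ and $u=\bar u$. On $(t_*,b]$ let $x=x_{f,\xi}$ and $u(t)=(v_0+\sum_i\xi_iv_i)(t-t_*)$. The control is smooth, since $\bar u$ vanishes after $t_m$ and the $v_i$ vanish to infinite order at $0$. The values $x(t_k)$ are those of $\bar x$, since $t_*>t_m$. Hence $x$ is a mild solution with the required properties.
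\end{proof}

\begin{Rem}
Under the hypotheses of \cite[Theorem 4.1]{GD}, Lemma \ref{auto} gives (L1), and it gives (L2) with $a=\alpha$. Conditions (H4) and (H5) hold with $p=0$ and $\psi$ constant. So that theorem is a special case of Theorem \ref{main}.
\end{Rem}

We next show that (H5) cannot be weakened, even for autonomous potentials of class $C^1$.

\begin{theorem}\label{sharp}
Consider either of the cases
\[
{\rm(I)}\quad 0<\alpha<1,\ a=\alpha;\qquad\qquad {\rm(II)}\quad 0<\alpha\le1,\ a=\alpha/2.
\]
Let $b>0$. Let $\psi:[0,\infty)\to(0,\infty)$ be nondecreasing, with $\psi(r)/r\to0$ and
\[
\int_1^\infty\frac{\mathrm dr}{r\,\psi(r)^\nu}<\infty.
\]
Then there are $A$, $B$ and $F\in C^1(\HH)$ on $\HH=L^2(0,\infty)$, and a number $\delta>0$, with the following properties.
\begin{enumerate}
\item[(i)] $A$ generates a contraction semigroup, and it is self-adjoint in case {\rm(II)}.
\item[(ii)] {\rm(L1)} and {\rm(H1)} hold, and $\|\nabla F(x)\|\le\psi(\|x\|)$ for all $x$.
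\item[(iii)] For $m=0$ and $x^0=0$, every mild solution of \eqref{P}, with any control, satisfies $\|x(b)\|\ge\delta/2$.
\end{enumerate}
\end{theorem}
\begin{proof}
We divide the proof into four steps.

\step{Step 1: The potential.} With $s^+=\max(s,0)$, put
\[
g(r)=\int_{r-2}^{r-1}\psi(s^+)^{-\nu}\dd s,\qquad G(r)=\frac1r\int_0^rg(s)\dd s,\qquad G(0)=g(0).
\]
The function $g$ is continuous, nonincreasing and constant on $[0,1]$. Hence $G$ is $C^1$, $G\ge g\ge\psi^{-\nu}$, and $-G\le rG'\le0$. Moreover,
\[
\int_1^\infty G(r)\frac{\mathrm dr}r=\int_0^1g(s)\dd s+\int_1^\infty g(s)\frac{\mathrm ds}s<\infty.
\]
Let $\Psi=cG^{-1/\nu}$ with $c>0$. It is $C^1$, positive, nondecreasing and constant on $[0,1]$. Since $\Psi\le c\psi$ and $\psi$ is sublinear, for small $c$ we have
\begin{equation}\label{Psi}
\Psi\le a\psi,\qquad r\Psi'\le\frac\Psi\nu,\qquad \Psi'\le1,\qquad \int_1^\infty\frac{\mathrm dr}{r\,\Psi(r)^\nu}<\infty.
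\end{equation}

Let $\varphi_*\in\HH$ with $\|\varphi_*\|\le1$ be a vector to be chosen in Step 4, and define $F(x)=\Psi(\|x\|)\langle x,\varphi_*\rangle$. Then $F\in C^1(\HH)$ and
\begin{equation}\label{grad}
\nabla F(x)=\Psi(\|x\|)\varphi_*+\vartheta(x)x,\qquad \vartheta(x)=\Psi'(\|x\|)\frac{\langle x,\varphi_*\rangle}{\|x\|},\qquad \vartheta(0)=0.
\end{equation}
We have $|\vartheta|\le1$. Since $1+1/\nu=1/a$, we also have $\|\nabla F(x)\|\le\Psi(\|x\|)/a\le\psi(\|x\|)$.

\step{Step 2: The linear system.} Let $\UU=L^2(0,1)$, and let $B$ be extension by zero. Let $\mu\ge0$ be a locally bounded measurable function on $[0,\infty)$ with $\mu(y)\to\infty$, also to be chosen in Step 4.

In case (I), let $Av=-v'-\mu v$ with $v(0)=0$, on its maximal domain. Its semigroup is
\[
\cT(t)v(y)=1_{\{y>t\}}\,v(y-t)\exp\Big(-\int_{y-t}^y\mu\Big).
\]
In case (II), let $Av=v''-\mu v$ be the self-adjoint operator for which $-A$ has the form $\int(|v'|^2+\mu v^2)$ on $\{v\in H_0^1(0,\infty):\sqrt\mu\,v\in L^2\}$.

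In both cases $\int\mu v^2\le\|v\|\|Av\|$. So a set that is bounded in the graph norm has uniformly small tails, and it is bounded in $H^1$ on bounded intervals. Hence $A$ has compact resolvent. For $\alpha<1$ we can write $\cT_\alpha(t)=\int_0^\infty k(s)\cT(s)\dd s$ with $k\in L^1$. The functions $e^{-\lambda s}$, $\lambda>0$, span a dense subspace of $L^1(0,\infty)$, so $\cT_\alpha(t)$ is a norm limit of combinations of resolvents. This gives (H1). For $\alpha=1$ we are in case (II), and (H1) follows from the spectral theorem.

Suppose that $\varphi$ is orthogonal to all $\cT(t)Bv$. In case (I), $\varphi$ vanishes on every interval $(t,t+1)$. In case (II), $\cT(t)\varphi$ vanishes on $(0,1)$ for all $t$. So does the projection of $\varphi$ on each eigenspace, which is then zero by uniqueness for ordinary differential equations. Thus (L1) holds.

\step{Step 3: An estimate away from the control region.} Let $x=\cP*(Bu+f)$ be a mild solution, with $f=\nabla F(x)$. Put
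\[
K=I^\alpha\big[\Psi(\|x\|)\big](b)<\infty,\qquad N_y(t)=\|x(t)\|_{L^2(y,\infty)},\qquad \cM(y)=\int_0^bN_y(t)\dd t.
\]
In this step, all constants depend only on $\alpha$, $a$, $b$ and $\Psi$. In particular, they do not depend on $\mu$, $\varphi_*$ or $u$. Since $(b-t)^{\alpha-1}\ge b^{\alpha-1}$,
\begin{equation}\label{K}
\int_0^b\big(\Psi(\|x\|)+\|f\|\big)\dd t\le CK.
\end{equation}

\step{Claim 1:} \emph{There is $C_*\ge1$ such that, for $y\ge1$ and $d>0$,}
\begin{equation}\label{cut}
N_{y+d}\le C_*\big(d^{-1}I^aN_y+d^{-\alpha/a}I^\alpha N_y\big)+I^\alpha\|f\|\qquad\text{a.e.\ on }J.
\end{equation}

Take a smooth $\chi$ with $0\le\chi\le1$, equal to $0$ on $(0,y)$ and to $1$ on $(y+d,\infty)$, such that $|\chi'|\le C/d$ and $|\chi''|\le C/d^2$. Then $\chi B=0$, and multiplication by $\chi$ preserves $D(A)$. Extend $u$ and $f$ by zero beyond $b$, and extend $x$ by its convolution formula. Taking Laplace transforms, we get
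\[
(\lambda^\alpha-A)\chi\hat x=\chi\hat f+(\chi A-A\chi)\hat x.
\]

In case (I), $(\chi A-A\chi)v=\chi'v$. Hence $\chi x=\cP*(\chi f+\chi'x)$, and \eqref{cut} follows from \eqref{Pbound}.

In case (II), $(\chi A-A\chi)v=\chi''v-2(\chi'v)'$. The spectral theorem gives
\[
\|\partial_y\cT(t)v\|^2\le\langle-A\cT(t)v,\cT(t)v\rangle\le\|v\|^2/t.
\]
By duality and the definition of $\cT_\alpha$, the operator $\cP(t)\partial_y$ extends from $H_0^1$ to an operator $\mathcal Q(t)$ on $\HH$ with $\|\mathcal Q(t)\|\le Ct^{\alpha/2-1}=Ct^{a-1}$. Hence $\chi x=\cP*(\chi f+\chi''x)-2\mathcal Q*(\chi'x)$, which gives \eqref{cut}.

\step{Claim 2:} \emph{For $l\ge1$, put
\[
S_l=\{t\in(0,b]:\|x(t)\|>\exp(2^l)\},\qquad D_l=2e^4C_*\,2^{l(1-a)}|S_l|^a.
\]
Then, for $y\ge1$,}
\begin{equation}\label{block}
\cM(y+D_l)\le C(1+K)\exp(2\cdot2^l)+\exp(-3\cdot2^l)\,\cM(y).
\end{equation}

Write $n=2^l$ and $S=S_l$. If $|S|=0$, then $\cM\le be^n$ and there is nothing to prove. Otherwise, set
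\[
\Theta(t)=\frac n{|S|}\,|S\cap(0,t)|\in[0,n],\qquad \|v\|_\Theta=\int_0^be^{-\Theta(t)}|v(t)|\dd t.
\]
Let $0<s\le1$ and $r\in J$. The substitution $\zeta=|S\cap(r,t)|$, for which $\zeta\le t-r$, gives
\[
\int_{S\cap(r,b)}\frac{(t-r)^{s-1}}{\Gamma(s)}e^{\Theta(r)-\Theta(t)}\dd t\le\int_0^\infty\frac{\zeta^{s-1}}{\Gamma(s)}e^{-n\zeta/|S|}\dd\zeta=\Big(\frac{|S|}n\Big)^s.
\]
By Tonelli's theorem, $\|1_SI^sv\|_\Theta\le(|S|/n)^s\|v\|_\Theta$.

Take $d=D_l/n=2e^4C_*(|S|/n)^a$. We use \eqref{cut} on $S$, and the bound $N_{y+d}\le e^n$ off $S$. Together with \eqref{K}, this yields
\[
\|N_{y+d}\|_\Theta\le be^n+CK+e^{-4}\|N_y\|_\Theta.
\]
After $n$ applications, $\|N_{y+D_l}\|_\Theta\le2(be^n+CK)+e^{-4n}\|N_y\|_\Theta$. Since $e^{-n}\le e^{-\Theta}\le1$, we obtain \eqref{block}.

\step{Claim 3:} \emph{For every $K'>0$ there is $\rho(K')<\infty$, independent of $\mu$, $\varphi_*$ and $u$, such that $K\le K'$ implies $I^\alpha N_3(b)\le\rho(K')$.}

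Let $\Psi_j=\Psi(\exp2^j)$ and $w_j=|S_j\setminus S_{j+1}|$. By \eqref{K}, $\sum_jw_j\Psi_j\le CK'$. The integral in \eqref{Psi} over $[\exp2^{j-1},\exp2^j]$ is at least $2^{j-1}\Psi_j^{-\nu}$, so $\sum_j2^j\Psi_j^{-\nu}<\infty$. Since $|S_l|^a\le\sum_{j\ge l}w_j^a$, H\"older's inequality gives
\[
\sum_{l\ge l_0}D_l\le C\sum_{j\ge l_0}2^{j(1-a)}w_j^a\le C(K')^a\Big(\sum_{j\ge l_0}2^j\Psi_j^{-\nu}\Big)^{1-a}.
\]
Choose $l_0=l_0(K')$ so that the right side is at most $1$. For $l\ge l_0$, put $y_l=1+\sum_{j\ge l}D_j\in[1,2]$. Apply \eqref{block} with $y=y_{l+1}$, successively for $l=l_0,l_0+1,\dots$. The remainder tends to $0$, because $\cM\le\|x\|_{L^1}<\infty$. We obtain
\begin{equation}\label{M2}
\cM(2)\le\cM(y_{l_0})\le C(1+K')\sum_{l\ge l_0}e^{2\cdot2^l-3(2^l-2^{l_0})}\le C(1+K')e^{3\cdot2^{l_0}}.
\end{equation}

Finally, fix an integer $k\ge1/a$. As $a\le\alpha$, inequality \eqref{cut} gives $N_{y+1/k}\le CI^a(N_y+\|f\|)$. After $k$ applications, $N_3\le C(I^{ka}N_2+I^a\|f\|)$. Therefore $I^\alpha N_3(b)\le C(\cM(2)+K)$, and the claim follows from \eqref{M2}.

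\step{Step 4: Choice of $\mu$ and $\varphi_*$.} Divide $(3,\infty)$ into consecutive intervals $J_1,J_2,\dots$ of lengths $L_n\ge1$. Let $\mu=0$ on $[0,3]$ and $\mu=n$ on $J_n$. Fix $\varphi\in C_c^\infty(0,1)$ of norm one, and let $\varphi_n$ be its $L^2$-normalized rescaling to $J_n$. Put $\varphi_*=\sum_{n\ge1}2^{-n}\varphi_n$. Then
\[
A^*\varphi_n=-n\varphi_n+r_n,\qquad \operatorname{supp}r_n\subset J_n,\qquad \|r_n\|\le C_\varphi/L_n,
\]
where $r_n=\varphi_n'$ in case (I) and $r_n=\varphi_n''$ in case (II).

Let $z_n=\langle x,\varphi_n\rangle$ and $k_n(t)=t^{\alpha-1}E_{\alpha,\alpha}(-(n+1)t^\alpha)$. The Laplace transform of $k_n$ is $(\lambda^\alpha+n+1)^{-1}$. Test the identity $(\lambda^\alpha-A)\hat x=B\hat u+\hat f$ against $\varphi_n$, invert the transform, and use \eqref{grad}. On $(0,b]$ this gives
\begin{equation}\label{zn}
z_n=k_n*\big[(1+\vartheta(x))z_n+2^{-n}\Psi(\|x\|)+\langle x,r_n\rangle\big].
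\end{equation}
We have $0\le1+\vartheta\le2$ and
\[
\gamma_n\frac{t^{\alpha-1}}{\Gamma(\alpha)}\le k_n(t)\le\frac{t^{\alpha-1}}{\Gamma(\alpha)},\qquad \gamma_n=\Gamma(\alpha)E_{\alpha,\alpha}(-(n+1)b^\alpha)>0.
\]
So $v\mapsto k_n*((1+\vartheta(x))v)$ is a positive operator dominated by $2I^\alpha$, and \eqref{zn} is solved by its Neumann series. For the positive source $2^{-n}\Psi(\|x\|)$ we keep only the first term of this series. For the other source we use $|\langle x,r_n\rangle|\le\|r_n\|N_3$ in every term. The result is
\begin{equation}\label{lower}
z_n(b)\ge2^{-n}\gamma_nK-\frac{C'}{L_n}I^\alpha N_3(b),\qquad C'=C_\varphi\Gamma(\alpha)E_{\alpha,\alpha}(2b^\alpha).
\end{equation}

Put
\[
\delta=\frac{\gamma_1\Psi(0)b^\alpha}{2\Gamma(\alpha+1)},\qquad K_n=\frac{2^n\delta}{\gamma_n},\qquad L_n=1+\frac{2C'\rho(K_{n+1})}\delta.
\]
This choice is not circular, because $\rho$ does not depend on $\mu$ or $\varphi_*$. The sequence $K_n$ increases to infinity, and every mild solution has $K\ge K_1$, since $\Psi\ge\Psi(0)$. Choose $n$ with $K_n\le K<K_{n+1}$. Then Claim 3 and \eqref{lower} give $\|x(b)\|\ge z_n(b)\ge\delta-\delta/2=\delta/2$.
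\end{proof}

By Theorem \ref{exist}, the system just constructed has a mild solution for every control. Combining Lemma \ref{auto}(ii) with Theorems \ref{main} and \ref{sharp}, we obtain the exact threshold.

\begin{cor}\label{iff}
Let $\psi:[0,\infty)\to(0,\infty)$ be nondecreasing, with $\psi(r)/r\to0$. Consider the problems \eqref{P} that satisfy {\rm(L1)} and {\rm(H1)--(H4)} with this $\psi$.
\begin{enumerate}
\item[(i)] Let $\frac13<\alpha<1$. All these problems are approximately controllable if and only if
\[
\int_1^\infty\frac{\mathrm dr}{r\,\psi(r)^{\alpha/(1-\alpha)}}=\infty.
\]
\item[(ii)] Let $\frac23<\alpha\le1$. All those with self-adjoint $A$ are approximately controllable if and only if
\[
\int_1^\infty\frac{\mathrm dr}{r\,\psi(r)^{\alpha/(2-\alpha)}}=\infty.
\]
\end{enumerate}
For $\psi(r)=\log^s(e+r)$, these conditions read $s\le(1-\alpha)/\alpha$ and $s\le(2-\alpha)/\alpha$, respectively.
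\end{cor}

\begin{Rem}\label{gap}
We do not determine the threshold for $\alpha\le\frac13$, nor, within the self-adjoint class, for $\alpha\le\frac23$. In these ranges Theorem \ref{main}, with $a$ close to $\frac13$, admits $\log^s(e+r)$ for every $s<2$. Theorem \ref{sharp} excludes $s>(1-\alpha)/\alpha$ and $s>(2-\alpha)/\alpha$, respectively. Note also that necessity is a statement about the whole class, and that our counterexamples have $m=0$. A particular system may tolerate faster growth.
\end{Rem}

\section{\textbf{Application}}

We return to the heat conduction model of \cite[Example 5.1]{GD}, now with an unbounded source and arbitrary nonlocal coefficients.

\begin{Ex}
Consider
\begin{equation}\label{heat}
\begin{cases}
{}^R\mathrm D_{0,t}^{3/4}x(t,y)-x_{yy}(t,y)\in\zeta(y)u(t)+\partial j(x(t,y)),&0<y<\pi,\ t\in J,\\
x(t,0)=x(t,\pi)=0,\\
I^{1/4}x(t,y)|_{t=0}=\sum_{k=1}^mc_kx(t_k,y).
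\end{cases}
\end{equation}
We assume that $\zeta\in L^2(0,\pi)$ has no vanishing Fourier sine coefficient. The function $j:\mathbb R\to\mathbb R$ is locally Lipschitz, and for some constant $C$, of any size,
\[
|\eta|\le C\log^{5/3}(e^3+|s|)\qquad\text{for all }s\in\mathbb R,\ \eta\in\partial j(s).
\]
A nonconvex, nonsmooth example with unbounded subdifferential is
\[
j(s)=\int_0^s\operatorname{sgn}(\sin r)\log^{5/3}(e^3+|r|)\dd r.
\]

Take $\HH=L^2(0,\pi)$, $\UU=\mathbb R$ and $Bu=\zeta u$. Let $A$ be the Dirichlet Laplacian, with eigenfunctions $e_n(y)=\sqrt{2/\pi}\sin ny$. Its semigroup is compact, so (H1) holds. If
\[
\langle\cT(t)\zeta,\varphi\rangle=\sum_ne^{-n^2t}\langle\zeta,e_n\rangle\langle\varphi,e_n\rangle=0\qquad\text{for all }t\ge0,
\]
then every coefficient vanishes, and $\varphi=0$. This is (L1). By Lemma \ref{auto}, (L2) holds with $a=\frac38$, for which $\nu=\frac35$.

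Let $F(x)=\int_0^\pi j(x(y))\dd y$. By the Aubin--Clarke theorem \cite[Theorem 2.7.5]{Cla}, $F$ is Lipschitz on bounded sets, and every $f\in\partial F(x)$ satisfies $f(y)\in\partial j(x(y))$ a.e. The function $s\mapsto\log^{10/3}(e^3+s)$ is concave on $[0,\infty)$. Jensen's inequality therefore gives
\[
\|f\|\le C\sqrt\pi\,\log^{5/3}(e^3+\|x\|)=:\psi(\|x\|).
\]
Thus (H2)--(H4) hold. So does (H5), because $\int_1^\infty\mathrm dr/(r\log(e^3+r))=\infty$.

By Theorem \ref{main}, system \eqref{heat} is approximately controllable by smooth scalar controls, for all values of the $c_k$. Any finite number of Fourier coefficients of the target can be matched exactly at the same time.
\end{Ex}

\section{\textbf{Conclusion}}

We have shown that a fractional hemivariational inequality needs neither a bounded subdifferential nor small nonlocal coefficients to be approximately controllable. For $\frac13<\alpha<1$, the sublinear growth rates tolerated by every controllable linear part satisfying (H1) are exactly those that satisfy an Osgood condition. Self-adjoint generators have their own exact condition for $\frac23<\alpha\le1$. Two questions remain open. One is the threshold for the smaller orders in Remark \ref{gap}. The other is whether pointwise potentials such as that of \eqref{heat} tolerate faster growth than general ones.

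\begin{thebibliography}{99}

\bibitem{BMN} {\sc B. Baeumer, M. M. Meerschaert and E. Nane}, {\it Space-time duality for fractional diffusion}, J. Appl. Probab. {\bf 46} (2009), 1100--1115.

\bibitem{Baj} {\sc E. G. Bajlekova}, {\it Fractional Evolution Equations in Banach Spaces}, Ph.D. thesis, Eindhoven University of Technology, 2001.

\bibitem{BG} {\sc A. E. Bashirov and N. Ghahramanlou}, {\it On partial approximate controllability of semilinear systems}, Cogent Engineering {\bf 1} (2014), 965947.

\bibitem{Cla} {\sc F. H. Clarke}, {\it Optimization and Nonsmooth Analysis}, Wiley, 1983.

\bibitem{Deng} {\sc K. Deng}, {\it Exponential decay of solutions of semilinear parabolic equations with nonlocal initial conditions}, J. Math. Anal. Appl. {\bf 179} (1993), 630--637.

\bibitem{DU} {\sc J. Diestel and J. J. Uhl}, {\it Vector Measures}, American Mathematical Society, 1977.

\bibitem{Dom} {\sc Y. Domar}, {\it On the existence of a largest subharmonic minorant of a given function}, Ark. Mat. {\bf 3} (1957), 429--440.

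\bibitem{FPZ} {\sc C. Fabre, J.-P. Puel and E. Zuazua}, {\it Approximate controllability of the semilinear heat equation}, Proc. Roy. Soc. Edinburgh Sect. A {\bf 125} (1995), 31--61.

\bibitem{Gli} {\sc I. L. Glicksberg}, {\it A further generalization of the Kakutani fixed point theorem, with application to Nash equilibrium points}, Proc. Amer. Math. Soc. {\bf 3} (1952), 170--174.

\bibitem{GD} {\sc G. Gupta and J. Dabas}, {\it Existence and approximate controllability for a class of fractional order hemivariational inequalities}, arXiv:2412.01387 (2024).

\bibitem{HP} {\sc H. R. Henr\'iquez and M. F. Pinaud}, {\it Controllability of time-varying lumped semilinear systems}, arXiv:2608.31131 (2026).

\bibitem{Hor} {\sc L. H\"ormander}, {\it The Analysis of Linear Partial Differential Operators I}, Springer, 1983.

\bibitem{JAM} {\sc J. Jindal, S. Arora and M. T. Mohan}, {\it Approximate controllability of neutral integro-differential inclusions associated with hemivariational inequalities in Banach spaces with uniformly convex dual}, arXiv:2610.33634 (2026).

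\bibitem{Kha} {\sc A. Khapalov}, {\it Approximate controllability and its well-posedness for the semilinear reaction-diffusion equation with internal lumped controls}, ESAIM Control Optim. Calc. Var. {\bf 4} (1999), 83--98.

\bibitem{KST} {\sc A. A. Kilbas, H. M. Srivastava and J. J. Trujillo}, {\it Theory and Applications of Fractional Differential Equations}, Elsevier, 2006.

\bibitem{KDP} {\sc B. Kumbhakar, Deeksha and D. N. Pandey}, {\it Approximate controllability of fractional hemivariational inequalities in Banach spaces}, arXiv:2408.05536 (2024).

\bibitem{LL} {\sc Z. Liu and X. Li}, {\it Approximate controllability of fractional evolution systems with Riemann--Liouville fractional derivatives}, SIAM J. Control Optim. {\bf 53} (2015), 1920--1933.

\bibitem{Mah03} {\sc N. I. Mahmudov}, {\it Approximate controllability of semilinear deterministic and stochastic evolution equations in abstract spaces}, SIAM J. Control Optim. {\bf 42} (2003), 1604--1622.

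\bibitem{Mah18} {\sc N. I. Mahmudov}, {\it Finite-approximate controllability of evolution systems via resolvent-like operators}, arXiv:1806.06930 (2018).

\bibitem{MOS} {\sc S. Mig\'orski, A. Ochal and M. Sofonea}, {\it Nonlinear Inclusions and Hemivariational Inequalities}, Springer, 2013.

\bibitem{Nai} {\sc K. Naito}, {\it Controllability of semilinear control systems dominated by the linear part}, SIAM J. Control Optim. {\bf 25} (1987), 715--722.

\bibitem{Pan} {\sc P. D. Panagiotopoulos}, {\it Hemivariational Inequalities}, Springer, 1993.

\bibitem{ZJ} {\sc Y. Zhou and F. Jiao}, {\it Existence of mild solutions for fractional neutral evolution equations}, Comput. Math. Appl. {\bf 59} (2010), 1063--1077.

\bibitem{Zua} {\sc E. Zuazua}, {\it Approximate controllability for semilinear heat equations with globally Lipschitz nonlinearities}, Control Cybernet. {\bf 28}, no.~3 (1999).

\end{thebibliography}
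\end{document}
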